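\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On Hidden Convexity and Complete Mixing\\ in Undiscounted Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite two-person stochastic games with limiting average payoff. In the zero-sum case the transitions are arbitrary, and the set of optimal stationary strategies need not be convex or closed. From a transportation problem we construct a way of averaging stationary strategies under which the guaranteed payoff is quasi-concave. It follows that the optimal stationary strategies, when they exist, form an absolute retract and hence a contractible set. The same holds for the $\varepsilon$-optimal ones. We also show that the guarantee of any stationary strategy can be kept with at most $\max\{1,2n-2\}$ actions in each state where the opponent has $n$, and that this bound is sharp. If both players have optimal stationary strategies and all of them are completely mixed, then these strategies are equalizers and form products of relatively open polytopes. They need not be unique, and the matrices need not be square. In contrast, the stationary equilibrium sets of completely mixed non-zerosum games with positive transitions are, up to homeomorphism, exactly the nonempty compact unions of connected components of real algebraic sets.
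\end{abstract}

\section{Introduction}

Shapley \cite{shapley} reduced the zero-sum discounted stochastic game to one matrix game per state. Three classical facts about matrix games therefore carry over to discounted games. The optimal strategies form a convex set. A player needs no more actions than the opponent has (Shapley and Snow \cite{snow}). If all optimal strategies are completely mixed, then they are unique and the matrix is square (Kaplansky \cite{kaplansky}).

The undiscounted games of Gillette \cite{gillette} admit no such reduction in general. The value exists \cite{mn}, but optimal stationary strategies may not \cite{bigmatch}. When they do exist, they can form a set that is not convex or not closed. Filar \cite{filar} extended Kaplansky's theory to undiscounted games in which one player controls the transitions. Under the same hypothesis Das, Parthasarathy and Ravindran \cite{dpr} showed that complete mixing passes from the undiscounted game to the discounted games with discount factor near $1$. For general transitions, Shapley--Snow kernels have been used to study the discounted values and their limit \cite{scfv,attia}.

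On the non-zerosum side, Raghavan \cite{raghavan} proved that a completely mixed bimatrix game has a unique equilibrium. This fails for more than two players \cite{cpr,bubelis}. A uniqueness theorem for completely mixed single controller games, under a nonsingularity assumption, is given in \cite{dpr}. Datta \cite{datta} showed that every real algebraic variety is isomorphic to the set of completely mixed equilibria of a three-person game, which may have other equilibria as well.

In this paper we determine what becomes of the three classical facts in finite undiscounted zero-sum games, with no assumption on the transitions.
\begin{enumerate}
\item \emph{Convexity survives in a nonlinear form.} Stationary strategies can be averaged, continuously in the weights, so that the average guarantees at least as much as one of its constituents in all states at once (Theorem \ref{average}). Hence every nonempty upper level set of the guarantee is an absolute retract (Theorem \ref{retract}).
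\item \emph{The Shapley--Snow bound almost doubles.} Against $n\ge2$ actions, $n$ actions suffice to keep a guarantee up to $\varepsilon$. To keep it exactly, $2n-2$ suffice and may be needed (Theorem \ref{support}).
\item \emph{Kaplansky's single point becomes a product of relatively open polytopes} (Theorem \ref{structure}). We find all matrix sizes that occur in completely mixed games (Corollary \ref{formats}). Some are not square, so the main theorem of \cite{dpr} does not extend to arbitrary transitions. Still, every game in which both players have optimal stationary strategies contains a completely mixed subgame with the same value and a unique optimal pair (Theorem \ref{kernel}).
\end{enumerate}
Theorem \ref{universal} shows that the zero-sum assumption is essential. Any nonempty compact real algebraic set is homeomorphic to the whole stationary equilibrium set of a completely mixed two-person game.

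The closest topological results known to us concern a single decision maker. Zeng, Doan and Romberg \cite{zeng} proved that upper level sets are connected in ergodic Markov decision processes. Solan \cite{solan} proved that the best reply sets of his modified discounted game are contractible, using the fact that closed monovex sets are contractible \cite{monovex}. Here there is an adversary, there may be several recurrent classes, and the sets need not be closed.

We use two known ideas. Subsolutions of Shapley's equation are closed under maxima, which is the link between games and tropical convexity \cite{agg,ds}. Also, Dugundji's extension argument \cite{dugundji} needs only a generalized notion of convex combination, as Horvath \cite{horvath} observed. The transportation problem is what lets us combine the two.

\section{Definitions and preliminaries}

\begin{definition}[Stochastic game]
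There is a set $S$ of $K$ states. In state $s$ player 1 chooses a row $i\in\{1,\dots,m_s\}$ and player 2 a column $j\in\{1,\dots,n_s\}$. Player $k$ receives $r^k(s,i,j)$, and the next state is $t$ with probability $q(t|s,i,j)$. The game is zero-sum if $r^1=-r^2=r$. In that case $R(s)$ denotes the matrix $(r(s,i,j))_{ij}$.
\end{definition}

\begin{definition}[Undiscounted payoff]
A stationary strategy assigns a mixed action to each state. The sets of stationary strategies are $\PP_1$ and $\PP_2$. A pair $(f,g)$ determines reward vectors $r^k(f,g)$ and a transition matrix $Q(f,g)$, whose powers have Ces\`aro limit $Q^*(f,g)$. The undiscounted payoff is $\Phi^k(f,g)=Q^*(f,g)r^k(f,g)\in\R^S$. In the zero-sum case we write $\Phi=\Phi^1$.
\end{definition}

Inequalities, maxima and minima of vectors are taken coordinatewise.

\begin{definition}[Guarantee and optimal strategies]
In a zero-sum game the guarantee of $f\in\PP_1$ is $\varphi(f)=\min_{g\in\PP_2}\Phi(f,g)$. It satisfies $\varphi(f)\le v$, where $v$ is the value. We call $f$ optimal if $\varphi(f)=v$, and $\varepsilon$-optimal if $\varphi(f)\ge v-\varepsilon$.
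\end{definition}

Against $f$, player 2 faces a Markov decision process. So one stationary $g$ attains the minimum in all states, and history dependent replies do no better \cite{fv}. Every definition and statement for player 1 has a counterpart for player 2, obtained from the game with matrices $-R(s)\T$.

\begin{definition}[Completely mixed game]
A strategy is completely mixed if it gives positive probability to every action in every state. A zero-sum game is completely mixed if both players have optimal stationary strategies and all of these are completely mixed. A non-zerosum game is completely mixed if it has a stationary Nash equilibrium and every such equilibrium consists of completely mixed strategies.
\end{definition}

\begin{definition}[Closed classes]
A closed class is a minimal nonempty set of states that no pair of actions can leave. We write $H$ for the set of states that lie in no closed class.
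\end{definition}

For $z,u,h\in\R^S$ define $m_s\times n_s$ matrices by
\[
(\Delta_sz)_{ij}=\sum_tq(t|s,i,j)z(t)-z(s),\qquad
M_s(u,h)_{ij}=r(s,i,j)-u(s)+(\Delta_sh)_{ij}.
\]
Let $x$ be a mixed action in $s$. We say that $t$ \emph{follows} $(x,j)$ if $\sum_ix_iq(t|s,i,j)>0$. Since $\exp(a)>1+a$ for $a\ne0$, we have the following fact.
\begin{itemize}
\item[(J)] If $(x\T\Delta_sz)_j\ge0$, then $(x\T\Delta_s\exp z)_j\ge0$. The latter inequality is strict unless $z(t)=z(s)$ for every $t$ that follows $(x,j)$.
\end{itemize}

\begin{definition}[Certificate]
A pair $(u,h)$ is a certificate for $f\in\PP_1$ if
\begin{equation}\label{cert}
f(s)\T\Delta_su\ge0\quad\text{and}\quad f(s)\T M_s(u,h)\ge0\qquad\text{for all }s\in S.
\end{equation}
It is a certificate for $g\in\PP_2$ if $(\Delta_su)g(s)\le0$ and $M_s(u,h)g(s)\le0$ for all $s$.
\end{definition}

Besides linear programming duality and Carath\'eodory's theorem, we use the following known results.

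\begin{result}[\cite{hk}]\label{hk}
If $(u,h)$ is a certificate for $f$, then $\varphi(f)\ge u$. Every $f\in\PP_1$ has a certificate with $u=\varphi(f)$.
\end{result}

\begin{result}[\cite{snow,kaplansky}]\label{matrix}
In a matrix game with $n$ columns, player 1 has an optimal strategy that uses at most $n$ rows. A completely mixed matrix game is square and has exactly one optimal pair.
\end{result}

\begin{result}[\cite{hoffman}]\label{hoffman}
For a fixed matrix $A$, the polyhedron $\{\gamma:A\gamma\le b\}$ is a Lipschitz function of $b$ in the Hausdorff metric, on the set of those $b$ for which it is nonempty.
\end{result}

\begin{result}[Steinitz; see \cite{davis}]\label{steinitz}
If the nonnegative combinations of a finite set of vectors fill a linear space of dimension $d\ge1$, then the same is true of a subset of at most $2d$ vectors.
\end{result}

\begin{result}[\cite{fv,sobel}]\label{irreducible}
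Consider a finite Markov decision process with positive transition probabilities. Let a stationary strategy have reward vector $r$, transition matrix $Q$, average reward $\lambda$ and bias $\eta$, so that $\lambda+\eta=r+Q\eta$. It is optimal if and only if it uses only actions that maximize the immediate reward plus the expected next value of $\eta$. In particular, if a completely mixed strategy is optimal, then all stationary strategies are. Moreover, every undiscounted game with positive transition probabilities has a stationary Nash equilibrium.
\end{result}

\section{Zero-sum Games}

Throughout this section the game is finite, zero-sum and undiscounted. Ordinary averaging destroys optimality even when there is only one player.

\begin{example}\label{corner}
There are two states, and player 2 has one action. In each state player 1 can stay, with reward $0$, or move to the other state, with reward $-1$. The value is $0$. If $p_1$ and $p_2$ are the probabilities of moving, then the strategy is optimal if and only if $p_1p_2=0$.
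\end{example}

We therefore average with different weights in different states. For $f\in\PP_1$, the vectors $h$ for which $(\varphi(f),h)$ is a certificate form a nonempty polyhedron. Let $h_f$ be its point of least Euclidean norm.

Let $a$ be a probability distribution on $\PP_1$ that gives weights $a_1,\dots,a_k$ to distinct strategies $f^1,\dots,f^k$. Put $u^l=\varphi(f^l)$ and $h^l=h_{f^l}$, and consider the transportation polytope
\[
T(a)=\Big\{\gamma\in\R_+^{S\times k}:\ \sum_l\gamma_{sl}=1\ \text{ for all }s,\quad\sum_s\gamma_{sl}=Ka_l\ \text{ for all }l\Big\}.
\]
It contains the point $\gamma_{sl}=a_l$. First maximize $\sum\gamma_{sl}u^l(s)$ over $T(a)$. Then maximize $\sum\gamma_{sl}h^l(s)$ over the maximizers. Let $\gamma(a)$ be the remaining point of least norm, and define
\[
\av(a)(s)=\sum_l\gamma_{sl}(a)f^l(s).
\]
A strategy of weight zero only adds a zero column to $\gamma$. So $\av(a)$ depends on the distribution $a$ and not on the list $f^1,\dots,f^k$.

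\begin{theorem}\label{average}
The map $\av$, from finitely supported distributions on $\PP_1$ to $\PP_1$, has the following properties.
\begin{itemize}
\item[(i)] $\av(a)(s)$ is a convex combination of the $f(s)$ with $f$ in the support of $a$.
\item[(ii)] $\av$ is continuous on the simplex of distributions carried by any given finite set.
\item[(iii)] There is an $f$ in the support of $a$ such that $\varphi(\av(a))(s)\ge\varphi(f)(s)$ for all $s\in S$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) holds by definition.

For (ii), Result \ref{hoffman} shows that $T(a)$ is continuous in $a$, and hence so is the first maximum value. The first set of maximizers is thus a polytope with a fixed constraint matrix and a continuous right hand side, so it is continuous in $a$. The same argument applies to the second set of maximizers. Finally, the point of least norm of a compact convex set depends continuously on the set.

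For (iii) we may assume that all $a_l>0$. By duality for the first problem there is a vector $c\in\R^k$ such that its solutions are exactly the $\gamma\in T(a)$ satisfying
\[
\gamma_{sl}>0\ \Longrightarrow\ l\in L(s):=\arg\max_{l'}\big(u^{l'}(s)+c_{l'}\big).
\]
Adding a constant to $c$, we may assume that $\max_lc_l=0$. The second problem is a transportation problem on the pairs $(s,l)$ with $l\in L(s)$. By duality again, there is a $d\in\R^k$ such that $\gamma_{sl}(a)>0$ only if $l$ maximizes $h^l(s)+d_l$ over $L(s)$. Put
\[
u=\max_l\,(u^l+c_l),\qquad h=\max_l\,\big(h^l+d_l+N(u^l+c_l)\big).
\]
If $N>0$ is large, then every $l$ with $\gamma_{sl}(a)>0$ attains both maxima at $s$. For such $s$ and $l$ we get, entry by entry,
\[
\Delta_su\ge\Delta_su^l,\qquad\Delta_sh\ge\Delta_sh^l+N\Delta_su^l,\qquad u(s)\le u^l(s).
\]
Hence $M_s(u,h)\ge M_s(u^l,h^l)+N\Delta_su^l$, and $f^l(s)$ satisfies both inequalities \eqref{cert} for $(u,h)$. So does the convex combination $\av(a)(s)$. By Result \ref{hk}, $\varphi(\av(a))\ge u$. For an index $l$ with $c_l=0$ we have $u\ge u^l$.
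\end{proof}

Call $U\subseteq\R^S$ an \emph{upper set} if $w\in U$ and $w'\ge w$ imply $w'\in U$. A nonempty metric space $X$ is an \emph{absolute retract} if every continuous map into $X$ from a closed subset of a metric space extends continuously to the whole space.

\begin{theorem}\label{retract}
Let $U$ be an upper set, and for each $s$ let $W_s$ be a convex set of mixed actions. Then
\[
X=\{f\in\PP_1:\ \varphi(f)\in U\text{ and }f(s)\in W_s\text{ for all }s\}
\]
is either empty or an absolute retract, and in the latter case it is contractible. This applies in particular to the optimal stationary strategies, to the $\varepsilon$-optimal ones, and to those that guarantee a given amount from a given initial distribution.
\end{theorem}

\begin{proof}
By Theorem \ref{average}(i) and (iii), $\av(a)\in X$ whenever $a$ is carried by $X$. We now follow Dugundji \cite{dugundji}. Let $Z$ be a nonempty closed subset of a metric space $(Y,d)$, and let $\sigma:Z\to X$ be continuous. Take a locally finite partition of unity $(p_\nu)$ on $Y\setminus Z$ such that each $p_\nu$ vanishes outside the open ball of radius $d(y_\nu,Z)/2$ about some point $y_\nu\notin Z$. Choose $z_\nu\in Z$ with $d(y_\nu,z_\nu)\le2d(y_\nu,Z)$, and put
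\[
\sigma(y)=\av\Big(\sum_\nu p_\nu(y)\,\delta_{\sigma(z_\nu)}\Big)\qquad(y\notin Z),
\]
where $\delta_f$ is the point mass at $f$. This is continuous on $Y\setminus Z$ by local finiteness and Theorem \ref{average}(ii).

Let $z\in Z$ and $p_\nu(y)>0$. Then $d(y,z)\ge d(y_\nu,Z)/2$, and so $d(z_\nu,z)\le6d(y,z)$. As $y\to z$, all the strategies that are averaged in $\sigma(y)$ therefore tend to $\sigma(z)$. By Theorem \ref{average}(i), so does $\sigma(y)$. Thus $X$ is an absolute retract.

To contract $X$, take $Y=X\times[0,1]$ and $Z=X\times\{0,1\}$, with $\sigma$ the identity on one end and constant on the other.
\end{proof}

\begin{remark}
The average can replace convexity in symmetrization arguments. Consider a group of relabellings of the states and of each player's actions that preserve $r$ and $q$. The map $\av$ commutes with this group. So the average $\bar f$ of the uniform distribution on the orbit of $f$ is invariant. By Theorem \ref{average}(iii) and invariance, $\varphi(\bar f)\ge\varphi(f)$. In Example \ref{corner} the ordinary average over an orbit does not have this property.
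\end{remark}

We turn to the number of actions that a player needs. For $f\in\PP_1$ let
\[
\KK(f)=\{z\in\R^S:\ f(s)\T\Delta_sz\ge0\text{ for all }s\}.
\]
This is a convex cone containing the constants. Call column $j$ \emph{idle} at $s$ if $(f(s)\T\Delta_sz)_j=0$ for all $z\in\KK(f)$. Idle columns play the role of the recurrent state--action pairs of Markov decision theory.

\begin{lemma}\label{idle}
There is an $\alpha\in\KK(f)$ such that $(f(s)\T\Delta_s\alpha)_j>0$ whenever $j$ is not idle at $s$. If $j$ is idle at $s$ and $t$ follows $(f(s),j)$, then $z(t)=z(s)$ for all $z\in\KK(f)$, and some column is idle at $t$.
\end{lemma}

\begin{proof}
For each pair $(s,j)$ that is not idle, choose an element of $\KK(f)$ that is strict there. Let $\alpha$ be their sum.

If $z\in\KK(f)$, then $\exp z\in\KK(f)$ by (J). At an idle pair the inequality for $\exp z$ is an equality, so (J) gives $z(t)=z(s)$. If no column were idle at $t$, then $t\ne s$ and $\alpha+\varepsilon1_{\{t\}}\in\KK(f)$ for small $\varepsilon>0$. But $\alpha$ and $\alpha+\varepsilon1_{\{t\}}$ cannot both take equal values at $s$ and $t$.
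\end{proof}

Put $\mu(n)=\max\{1,2n-2\}$.

\begin{lemma}\label{rows}
Let $B$ be a matrix with $n$ columns, and suppose that $x\T B\ge0$ for some strictly positive $x$. Then there is a probability vector $\bar x$ with $\bar x\T B\ge0$ and at most $\mu(n)$ nonzero entries, such that every nonzero column of $B$ has a nonzero entry in the support of $\bar x$.
\end{lemma}

\begin{proof}
We may assume $B\ne0$. Let $J$ be the set of columns $j$ for which $(x\T B)_j$ vanishes on the whole cone $P=\{x\ge0:x\T B\ge0\}$. Adding suitable elements of $P$, we find a strictly positive $x^0\in P$ with $(x^{0\top}B)_j>0$ for all $j\notin J$. Let $\rho$ be the rank of the submatrix $B_J$ formed by the columns in $J$. If $J\ne\emptyset$, then $\rho\le|J|-1$. Otherwise some $d$ would make $d\T B_J$ strictly positive, and $x^0+\varepsilon d\in P$ would contradict the definition of $J$.

Consider the following vectors, at most $\rho+n$ in number: a basis of the column space of $B_J$, the columns outside $J$, and the entrywise absolute values of the columns in $J$. By Carath\'eodory's theorem for cones, some $\bar x\ge0$ with at most $\rho+n$ nonzero entries has the same inner products with these vectors as $x^0$. Then $\bar x\T B\ge0$, and the support of $\bar x$ meets every nonzero column. After normalization this proves the lemma, unless $n\ge2$ and $\rho=n-1$.

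In that case $J$ contains all columns, so $x^{0\top}B=0$. The nonnegative combinations of the rows therefore fill the row space, which has dimension $n-1$. By Result \ref{steinitz}, at most $2n-2$ rows have the same property. The negative of their sum is a nonnegative combination of them, so they satisfy a linear relation with positive coefficients. Let $\bar x$ be this relation, normalized. The chosen rows span the row space, so they meet every nonzero column.
\end{proof}

\begin{theorem}\label{support}
Let $f\in\PP_1$.
\begin{itemize}
\item[(i)] Some $\bar f\in\PP_1$ with $\varphi(\bar f)\ge\varphi(f)$ uses at most $\mu(n_s)$ actions in each state $s$.
\item[(ii)] For every $\varepsilon>0$, some $\bar f\in\PP_1$ with $\varphi(\bar f)\ge\varphi(f)-\varepsilon$ uses at most $n_s$ actions in each state $s$.
\end{itemize}
Neither bound can be lowered, for any value of $n_s$.
\end{theorem}

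\begin{proof}
Delete the rows that $f$ does not use, and let $(u,h)$ be a certificate for $f$ with $u=\varphi(f)$.

(i) In state $s$ form $B$ from $\Delta_su$ by replacing each zero column with the corresponding column of $M_s(u,h)$. Then $f(s)\T B\ge0$. Let $\bar f(s)$ be given by Lemma \ref{rows}, so that $\bar f(s)\T\Delta_su\ge0$. By (J), $\bar f(s)\T\Delta_s\exp u$ is nonnegative, and it is positive in every column where $\Delta_su$ is not zero. In the other columns $\bar f(s)\T M_s(u,h)$ is nonnegative. So $(u,h+N\exp u)$ is a certificate for $\bar f$ when $N$ is large.

(ii) Scale and shift the vector $\alpha$ of Lemma \ref{idle} so that $-\varepsilon\le\alpha\le0$, and put $u'=u+\alpha$. Then $(u',h)$ is a certificate for $f$. The idle columns of $\Delta_su'$ are zero, and $f(s)\T\Delta_su'$ is positive in the other columns. Form $B$ as in (i), using $u'$. The matrix game with entries $B_{ij}-(f(s)\T B)_j$ has nonnegative value. By Result \ref{matrix} some $\bar f(s)$ with at most $n_s$ nonzero entries satisfies $\bar f(s)\T B\ge f(s)\T B$. So $(u',h+Nu')$ is a certificate for $\bar f$ when $N$ is large.

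The one-state game given by the identity matrix shows that (ii) is sharp. Example \ref{blocks} below, with $m=2n-2$, shows that (i) is sharp.
\end{proof}

For the next three lemmas the game is completely mixed. Fix optimal strategies $f$ and $g$, with certificates $(v,h)$ and $(v,h')$, and write
\[
D_s=\Delta_sv,\qquad M_s=M_s(v,h),\qquad M_s'=M_s(v,h').
\]
We have $f(s)\T D_s\ge0$ and $D_sg(s)\le0$, and $f(s)$ and $g(s)$ are strictly positive. Hence
\begin{equation}\label{null}
f(s)\T D_s=0,\qquad D_sg(s)=0.
\end{equation}
Idle columns and the vector $\alpha$ refer to $f$. The cone $\KK(g)=\{z:(\Delta_sz)g(s)\ge0\text{ for all }s\}$ defines in the same way \emph{idle rows} and a vector $\kappa$. By \eqref{null}, $v$ lies in both cones. So idle rows and idle columns of $D_s$ are zero.

\begin{lemma}\label{closed}
If $s$ lies in a closed class, then $M_s=M_s'$. This matrix is a completely mixed matrix game, and $f(s)\T M_s=0$ and $M_sg(s)=0$. Every optimal stationary strategy agrees at $s$ with $f$ or $g$, respectively.
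\end{lemma}

\begin{proof}
The chain $Q=Q(f,g)$ is irreducible on the class, so a vector with $Qz\ge z$ on the class is constant there. This applies to $v$, so $D_s=0$. It also applies to $h-h'$, because $f(s)\T(M_s-M_s')g(s)\ge0$. Hence $M_s=M_s'$, and the two equations follow in the same way as \eqref{null}.

Any optimal strategy of the matrix game $M_s$ can replace $f(s)$ or $g(s)$ without spoiling the certificate. So $M_s$ is completely mixed, and $(f(s),g(s))$ is its only optimal pair. Finally, $M_s'$ does not depend on the choice of $f$, and $M_s$ does not depend on the choice of $g$. This gives the last claim.
\end{proof}

\begin{lemma}\label{replace}
Let $\bar f\in\PP_1$ satisfy $\bar f(s)\T D_s=0$ for all $s$. Suppose that $(\bar f(s)\T M_s)_j\ge0$ whenever $j$ is idle at $s$. Suppose also that, for every other pair $(s,j)$, some $t$ with $\alpha(t)>\alpha(s)$ follows $(\bar f(s),j)$. Then $\bar f$ is optimal.
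\end{lemma}

\begin{proof}
Let $z=\exp(N\alpha)$. The idle columns of $\Delta_sz$ are zero, by Lemma \ref{idle} and because $f$ uses all rows. For large $N$, $\bar f(s)\T\Delta_sz$ is positive in the other columns. Then $(v,h+N'z)$ is a certificate for $\bar f$ when $N'$ is large.
\end{proof}

The strategy $f$ itself satisfies these hypotheses in every state. The next lemma is the main step. It implies that neither player can keep the play inside $H$ against a completely mixed opponent.

\begin{lemma}\label{notrap}
No state of $H$ has an idle row or an idle column.
\end{lemma}

\begin{proof}
Let $H_r$ and $H_c$ be the sets of states of $H$ with an idle row and with an idle column, respectively. The indicator of $S\setminus H$ lies in both cones. So by Lemma \ref{idle}, idle rows lead from $H_r$ into $H_r$ and preserve $\kappa$, while idle columns lead from $H_c$ into $H_c$ and preserve $\alpha$. Say that an action at $s$ \emph{can raise} $z$ if, against some action of the opponent, it leads with positive probability to a state $t$ with $z(t)>z(s)$.

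\emph{Step 1.} Let $s\in H_r$, and suppose that no idle row at $s$ can raise $\alpha$. Against each column that is not idle, some row leads with positive probability to a larger value of $\alpha$, and this row is not idle. We claim:
\begin{itemize}
\item[($*$)] Let $x\ge0$ be nonzero and agree with $f(s)$ on the rows that are not idle. If $(x\T M_s)_j\ge0$ for all idle $j$, then $x$ is strictly positive.
\end{itemize}
Indeed, $x\T D_s=0$ because the idle rows of $D_s$ are zero. By Lemma \ref{replace}, replacing $f(s)$ by the normalization of $x$ gives an optimal strategy, which must be completely mixed.

It follows that $s\in H_c$. Otherwise some row is not idle, and setting the idle coordinates of $f(s)$ to zero contradicts ($*$). The corresponding statements hold with the players exchanged and $\kappa$ in place of $\alpha$.

\emph{Step 2.} Suppose that the lemma fails. By symmetry we may assume $H_r\ne\emptyset$. Let $\alpha^*$ be the maximum of $\alpha$ on $H_r$. At a state of $H_r$ where it is attained, no idle row can raise $\alpha$. By Step 1 the set
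\[
L=\{s\in H_c:\alpha(s)=\alpha^*\}
\]
is nonempty. Idle columns lead from $L$ into $L$. Let $G$ be the set of maximizers of $\kappa$ on $L$. At $s\in G$ no idle column can raise $\kappa$, so $s\in H_r$ by Step 1. As $\alpha(s)=\alpha^*$, no idle row at $s$ can raise $\alpha$.

Thus Step 1 applies to both players at every $s\in G$. The sets $I_s$ and $J_s$ of idle rows and idle columns are nonempty, and every pair in $I_s\times J_s$ keeps the play in $G$. Call $s\in G$ an \emph{exit state} if some action at $s$ is not idle. By Step 1, an exit state has both a row and a column that are not idle.

\emph{Step 3.} Let $s$ be an exit state, and let $A$ be the $I_s\times J_s$ submatrix of $M_s$. Then
\begin{equation}\label{monotone}
d\T A\ge0\ \Longrightarrow\ d\ge0.
\end{equation}
To see this, suppose that $d$ has a negative entry. Extend $d$ by zeros, and take the largest $\theta$ with $x=f(s)+\theta d\ge0$. This $x$ has a zero entry, and it is nonzero because some row is not idle. That contradicts ($*$).

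Applying \eqref{monotone} to $\pm d$ shows that the rows of $A$ are independent, so $|I_s|\le|J_s|$. The same argument for player 2 and $M_s'$ gives $|J_s|\le|I_s|$. Hence $A$ is invertible, and the solution of $d\T A=(1,\dots,1)$ is nonnegative. Perturbing and normalizing it, we get a mixed action $x_s$ with support exactly $I_s$. In the same way we get $y_s$ with support exactly $J_s$. They satisfy
\[
(x_s\T M_s)_j>0\quad(j\in J_s),\qquad(M_s'y_s)_i<0\quad(i\in I_s).
\]

\emph{Step 4.} At the other states of $G$ put $x_s=f(s)$ and $y_s=g(s)$. The pairs $(x_s,y_s)$ define a Markov chain on $G$. Let $\pi$ be the stationary distribution of one of its recurrent classes. This class contains an exit state, since otherwise no pair of actions could leave it, which is impossible for a nonempty subset of $H$. Therefore
\[
\sum_s\pi_s\,x_s\T M_sy_s>0>\sum_s\pi_s\,x_s\T M_s'y_s.
\]
By stationarity the terms in $h$ and $h'$ cancel, and both sums equal $\sum_s\pi_s\big(x_s\T R(s)y_s-v(s)\big)$. This is a contradiction.
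\end{proof}

\begin{theorem}\label{structure}
Consider a completely mixed zero-sum undiscounted game. Put $A_s=D_s$ for $s\in H$ and $A_s=M_s$ for $s\notin H$. Let $X_s$ and $Y_s$ be the sets of strictly positive probability vectors with $x\T A_s=0$ and with $A_sy=0$, respectively.
\begin{itemize}
\item[(i)] The sets of optimal stationary strategies are $\prod_sX_s$ and $\prod_sY_s$.
\item[(ii)] We have $m_s-\dim X_s=n_s-\dim Y_s=1+\rank A_s$. If $s\notin H$, then $m_s=n_s$, and $X_s$ and $Y_s$ are single points.
\item[(iii)] If one player uses an optimal stationary strategy and the other uses any stationary strategy, then all states of $H$ are transient and the payoff is exactly $v$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{closed} and Result \ref{matrix}, for $s\notin H$ we have $m_s=n_s$, $X_s=\{f(s)\}$ and $Y_s=\{g(s)\}$. The rest of (ii) is the rank formula, since both null spaces of $A_s$ contain strictly positive vectors.

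Every optimal strategy of player 1 lies in $\prod_sX_s$, by \eqref{null} and Lemma \ref{closed}. Conversely, let $\bar f\in\prod_sX_s$. It agrees with $f$ outside $H$. In $H$ no column is idle, by Lemma \ref{notrap}, and the same states follow $(\bar f(s),j)$ as follow $(f(s),j)$. So $\bar f$ is optimal by Lemma \ref{replace}. The argument for player 2 is the same, and (i) follows.

For (iii) it suffices to consider a pair $(f,\bar g)$ with $\bar g$ arbitrary. From every state of $H$ the chain moves with positive probability to a state with larger $\alpha$. So no recurrent class lies in $H$, and all recurrent states lie in closed classes. There $f(s)\T M_s=0$, which gives $Q^*(f,\bar g)\big(r(f,\bar g)-v\big)=0$. Finally $Q^*(f,\bar g)v=v$ by \eqref{null}.
\end{proof}

Part (ii) has the form of the dimension relation for matrix games \cite{bks}. An equalizer rule for general transitions is stated in \cite[Section 4]{dpr}. The argument there assumes that the play still leaves $H$ after one player deviates. Lemma \ref{notrap} supplies this step for zero-sum games.

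In the next two examples there is one non-absorbing state. An entry $c^*$ leads to an absorbing state with a single pair of actions and reward $c$. An entry without a star is a reward that leaves the state unchanged.

\begin{example}
Consider the game
\[
\begin{bmatrix}0^*&-1&2\\1&1^*&-1^*\\-2&-1^*&1^*\end{bmatrix}.
\]
If either player uses $(1-2p,p,p)$ with $0<p<1/2$, then every reply leads to absorption with expected payoff $0$. So the value is $0$ and these strategies are optimal. The first certificate inequality forces every optimal strategy to have this form with $0\le p\le1/2$. For player 1, $p=0$ loses to column 2 and $p=1/2$ loses to column 1. For player 2, $p=0$ loses to row 2 and $p=1/2$ loses to row 1. Thus the game is completely mixed, and both optimal sets are open segments.
\end{example}

\begin{example}\label{blocks}
Let $2\le n\le m\le2n-2$, and write $n-1=k_1+\dots+k_d$ with $d=m-n+1$ and all $k_b\ge1$. Place $d$ starred blocks along the diagonal. Block $b$ is the identity matrix of order $k_b$ with a row of $-1$'s appended. Fill the entries outside the blocks with unstarred $-1$'s. Then append a starred column that makes the starred entries of each row sum to zero. The result is an $m\times n$ game. For $m=4$ and $n=3$ it is
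\[
\begin{bmatrix}1^*&-1&-1^*\\-1^*&-1&1^*\\-1&1^*&-1^*\\-1&-1^*&1^*\end{bmatrix}.
\]
The uniform strategy of player 2 forces absorption with expected payoff $0$. So does every strictly positive strategy of player 1 that is constant on each block. Hence the value is $0$, and all optimal strategies satisfy the equations \eqref{null}. These force player 2 to be uniform and player 1 to be constant on each block. If player 1 omits a block, then a column of that block yields $-1$ forever. So the game is completely mixed.
\end{example}

\begin{corollary}\label{formats}
A state with $m$ rows and $n$ columns occurs in some completely mixed zero-sum undiscounted game if and only if $m\le\mu(n)$ and $n\le\mu(m)$. In particular, there are completely mixed undiscounted games none of whose discounted versions is completely mixed.
\end{corollary}

\begin{proof}
Necessity is Theorem \ref{support}(i), applied to each player. Sufficiency follows from Example \ref{blocks}, its counterpart with the players exchanged, and the trivial case $m=n=1$. A completely mixed discounted game has completely mixed Shapley matrices \cite{shapley}, and these are square.
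\end{proof}

\begin{theorem}\label{kernel}
Suppose that both players have optimal stationary strategies. Then by deleting actions one obtains a game that has the same value, is completely mixed, and has exactly one optimal stationary pair.
\end{theorem}

\begin{proof}
Among the subgames that have value $v$ and optimal stationary strategies for both players, choose a minimal one. It is completely mixed, because an action omitted by an optimal strategy could be deleted. We use the notation above for this subgame, and we restrict the actions at each $s\in H$ further.

If $D_s=0$, keep one pair of actions that can lead to a state nearer to the closed classes in the graph of possible transitions.

If $D_s\ne0$, keep a minimal nonzero submatrix that has strictly positive left and right null vectors. Its left null space has dimension one. Otherwise the positive null vector would be a sum of two nonnegative null vectors with smaller supports. One of these supports contains a nonzero row, and restricting to it contradicts minimality. The same holds on the right. In particular the submatrix has no zero row or column.

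Let $\bar f$ use the positive left null vectors on $H$ and agree with $f$ elsewhere. For any stationary $\bar g$ of the restricted game, $Q(\bar f,\bar g)v=v$, so $v$ is constant on each recurrent class. In a recurrent class inside $H$, the columns used by $\bar g$ would be zero in the kept submatrices. All its states would then have $D_s=0$, and the one nearest to the closed classes would lead out of the class. So there is no such class, and $\Phi(\bar f,\bar g)=v$ as in Theorem \ref{structure}(iii).

The same holds for player 2. By minimality, nothing was deleted. Hence all $X_s$ and $Y_s$ are single points.
\end{proof}

\section{Non-zerosum Games}

Without the zero-sum assumption, complete mixing places almost no restriction on the set of equilibria. Call $V\subset\R^d$ \emph{admissible} if it is nonempty, compact, and a union of connected components of a real algebraic set. Nonempty finite sets, spheres and tori are examples. As in \cite{bubelis,datta}, we first break polynomial equations into elementary ones. Here this must be done without creating solutions on the boundary.

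\begin{lemma}\label{system}
Let $V$ be admissible. Then for some $K$ there are affine functions $a_s,b_s$ on $\R^K$, $1\le s\le K$, such that the functions $F_s(y)=a_s(y)-y_sb_s(y)$ have the following properties.
\begin{itemize}
\item[(i)] Let $y\in[0,1]^K$. Suppose that $F_s(y)>0$ implies $y_s=1$ and that $F_s(y)<0$ implies $y_s=0$, for every $s$. Then $F(y)=0$ and $y\in(0,1)^K$.
\item[(ii)] The zero set of $F$ in $[0,1]^K$ is homeomorphic to $V$.
\item[(iii)] In each $a_s$ and each $b_s$, the coefficients of $y_1,\dots,y_K$ sum to zero.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V$ be a union of components of the algebraic set $Z$. After an affine change of coordinates, $V\subset(0,1)^d$. Since $Z$ has finitely many components, $(Z\setminus V)\cap[0,1]^d$ is compact. By the Weierstrass theorem, some polynomial exceeds $1$ on this set and takes values in $(0,1)$ on $V$. Replace $Z$ by the graph of this polynomial over $Z$, increasing $d$ by one. We may thus assume that $V=Z\cap[0,1]^d\subset(0,1)^d$.

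Write $Z=\{P=0\}$ for a polynomial $P$ with $0\le P<1$ on the cube, and fix $z^0\in V$. The polynomial map
\[
\Theta(z)=(1-P(z))z+P(z)z^0
\]
sends $[0,1]^d$ into $(0,1)^d$, and its set of fixed points there is $V$.

Put $(y_1,\dots,y_d)=z$. We introduce further variables one at a time, by equations $y_s=a_s(y)/b_s(y)$ that involve only earlier variables. Start with $y_{d+1}=1/2$. Given earlier variables $y_k,y_l\in[0,1]$, we may introduce
\[
y'=\frac{1}{2+y_l},\qquad y''=\frac{1+y_k}{7y'}.
\]
Both lie in $(0,1)$, and $y_ky_l=7y''-2-2y_k-y_l$. After finitely many such steps, each $\Theta_s(z)$ with $s\le d$ is expressed as an affine function $a_s(y)$. Put $b_s=1$ for $s\le d$. We obtain (iii) by adding multiples of $y_{d+1}-1/2$ to the functions with $s\ne d+1$.

Take the indices in the order $d+1,\dots,K,1,\dots,d$. If $y\in[0,1]^K$ and $F_t(y)=0$ for all $t$ preceding $s$, then $0<a_s(y)<b_s(y)$ by construction. So $y_s=1$ gives $F_s(y)<0$, and $y_s=0$ gives $F_s(y)>0$. Under the hypothesis of (i) it follows that $F_s(y)=0$ and $0<y_s<1$, and (i) holds by induction. The zeros of $F$ in the cube are exactly the points with $z=\Theta(z)$ whose other coordinates are the continuous functions of $z$ defined above. This gives (ii).
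\end{proof}

\begin{theorem}\label{universal}
In a completely mixed two-person undiscounted game with positive transition probabilities, the set of stationary Nash equilibria is admissible. Conversely, every admissible set is homeomorphic to the set of stationary Nash equilibria of such a game, with two actions for each player in every state.
\end{theorem}

\begin{proof}
With positive transitions, the payoffs are rational functions of $(f,g)$ whose denominators do not vanish on $\PP_1\times\PP_2$. By Result \ref{irreducible}, the equilibria of a completely mixed game are exactly the pairs at which no pure stationary deviation changes the deviator's payoff. They form the intersection of $\PP_1\times\PP_2$ with an algebraic subset $Z$ of its affine hull. This intersection is nonempty and compact, and it avoids the relative boundary of $\PP_1\times\PP_2$. So it is open and closed in $Z$, and hence admissible.

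For the converse take $F$ from Lemma \ref{system}. Put $c_{s1}=a_s-b_s$ and $c_{s2}=a_s$, and write $c_{sj}(y)=c_{sj}^0+\sum_tc_{sjt}y_t$. Then $F_s(y)=y_sc_{s1}(y)+(1-y_s)c_{s2}(y)$. Define a game on the states $1,\dots,K$ by
\begin{align*}
q(t|s,i,j)&=1/K+\varepsilon\,1_{\{i=2\}}\,c_{sjt},\\
r^1(s,i,j)&=\varepsilon^{-1}1_{\{j=1\}}+1_{\{i=2\}}\,c_{sj}^0,\\
r^2(s,i,j)&=1_{\{i\ne j\}}-1_{\{i=j\}}.
\end{align*}
By Lemma \ref{system}(iii), $q$ is a transition law with all entries at least $1/(2K)$ when $\varepsilon>0$ is small. Let $x_s$ be the probability of row 2 and $y_s$ the probability of column 1.

Adding $\Delta_sz$ to a player's reward matrices does not change that player's undiscounted payoffs. Fix $y$ and do this for player 1 with $z=y/\varepsilon$. Against $y_s$, row $i$ then earns
\[
\frac{1}{K\varepsilon}\sum_ty_t+1_{\{i=2\}}F_s(y).
\]
Up to a constant, player 1 therefore faces the decision process with reward $0$ for row 1 and $F_s(y)$ for row 2.

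The rewards in both players' decision processes are now bounded independently of $\varepsilon$. Since $q\ge1/(2K)$, the oscillation of a bias vector is at most twice that of the reward vector. So in the criterion of Result \ref{irreducible}, uniformly in $(x,y)$,
\begin{equation}\label{advantage}
\begin{aligned}
&\text{the advantage of row 2 over row 1 is }F_s(y)+O(\varepsilon),\\
&\text{the advantage of column 1 over column 2 is }4x_s-2+O(\varepsilon).
\end{aligned}
\end{equation}

Suppose that for a sequence $\varepsilon_k\to0$ there are equilibria $(x^k,y^k)$ with $y^k$ on the boundary of the cube. We may assume that $y^k$ converges to a boundary point $y$. If $F_s(y)>0$, then \eqref{advantage} gives first $x_s^k=1$ and then $y_s^k=1$ for large $k$, so $y_s=1$. In the same way $F_s(y)<0$ gives $y_s=0$. This contradicts Lemma \ref{system}(i). Hence for small $\varepsilon$ every equilibrium has $y\in(0,1)^K$, and then $x_s=1/2+O(\varepsilon)$ by \eqref{advantage}. So the game is completely mixed.

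In an equilibrium, each player is therefore indifferent among all stationary strategies. In player 1's reduced process, always choosing row 1 earns $0$, and choosing row 2 only at $s$ earns a positive multiple of $F_s(y)$. So $F(y)=0$. Player 2's two columns earn $\pm(2x_s-1)$ at $s$. Unless all $x_s=1/2$, player 2 could obtain both a positive and a negative average. So $x_s=1/2$ for all $s$.

Conversely, these two conditions make both players indifferent among all strategies. The equilibrium set is thus $\{(\tfrac12,\dots,\tfrac12)\}\times\{y\in[0,1]^K:F(y)=0\}$, which is homeomorphic to $V$.
\end{proof}

\section{Open Problems}

For matrix games the possible pairs of optimal sets are known exactly \cite{bks}. Theorem \ref{retract} determines the homotopy type of a nonempty optimal set in an undiscounted game, and of its nonempty intersections with products of convex sets. We do not know which sets with this property occur.

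Kaplansky tests a matrix game for complete mixing by the signs of its cofactors. Theorem \ref{structure} describes the optimal strategies of every completely mixed zero-sum undiscounted game, but it does not give such a test. It would be interesting to know whether a comparable test exists.

\end{document}
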